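\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{prop}{Proposition}
\newtheorem{teor}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\numberwithin{equation}{section}
\title{The number of states retained by stochastic EM\\ in autoregressive models with Markov regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the stochastic EM algorithm, with exact simulation of the hidden chain and deletion of rarely visited states. It is run with $m$ states on $N$ observations of a Gaussian autoregression or hidden Markov model with $m_0<m$ regimes. We assume $m_0\geq2$, positive true transitions and contracting regimes. The algorithm starts near a parameter with positive transitions that generates the true law. This may be any such parameter if $m=m_0+1$, and almost any splitting of the true states if $m$ is larger (both states being split if $m_0=2$). We prove that, for a small deletion threshold, each number of states from $m_0$ to $m$ has probability bounded away from zero of being reached in $O(N)$ iterations and kept for exponentially many. Thus one run does not estimate $m_0$ consistently, although its likelihood per observation stays near the maximum. The minimum over independent runs from such a start is consistent. For each $m$ there are also open sets of starting values from which all states are kept with probability arbitrarily close to one.

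\noindent\textbf{Keywords:} Autoregressive process, hidden Markov model, stochastic EM, number of states, lumpability.
\end{abstract}

\section{Introduction}
This paper concerns what a stochastic EM algorithm does with hidden states that the data do not need. We have three aims:
\begin{itemize}
\item to show that, from the starting values described in Theorem \ref{main}, the number of surviving states remains random as the sample grows;
\item to show that arbitrarily many superfluous states can survive with high probability;
\item to recover the true number, without a penalty, from repeated runs.
\end{itemize}

An autoregressive model with Markov regime (AR-MR) is given by
\begin{equation}\label{model}
Y_n=\theta_{X_n}\cdot Z_n+\sigma\varepsilon_n,\qquad Z_n=(1,Y_{n-1}),
\end{equation}
where $\{X_n\}$ is an unobserved finite Markov chain and $\{\varepsilon_n\}$ is an independent standard Gaussian white noise. Taking $Z_n=1$ gives the Gaussian hidden Markov model (HMM). We treat both cases together. All parameters, including $\sigma$, are unknown.

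R\'{\i}os and Rodr\'{\i}guez \cite{RR,RR2} handle estimation in two stages. For each number of states they run the SAEM algorithm \cite{DLM}, drawing the hidden path by the method of Carter and Kohn \cite{CK}. They then compare penalized likelihoods, as Gassiat and Boucheron \cite{GB} do for finite alphabets. The comparison is delicate because the likelihood ratio diverges \cite{GK}.

It is natural to ask whether the first stage can do the work of the second. When Celeux and Diebolt \cite{CD} introduced stochastic EM for mixtures, they proposed to start from an upper bound on the number of components and to let the simulation empty those in excess. Stochastic EM is SAEM with step one, and is commonly used as its initial phase.

Existing theory does not answer this question for a Markov regime. The convergence theorems of \cite{DLM,RR} concern decreasing steps and a fixed number of states, and the asymptotics of Nielsen \cite{Ni} concern regular models. Rousseau and Mengersen \cite{RM} show that suitable priors make the posterior empty the extra components of a mixture. Overfitted posteriors for HMMs are studied in \cite{GR,vH}, and the aggregated quantities that an overfitted HMM determines are studied in \cite{PLRH}. For the dynamics of samplers on mixtures, Kamatani \cite{Ka} finds a diffusion limit with one unknown weight, and Ascolani {\it et al.} \cite{AMZ} find a Wright--Fisher limit when the target is the prior. We know of no earlier result on the number of Markov regimes that stochastic EM retains.

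The mechanism behind our results is as follows. Among the parameters that generate the true law, the algorithm moves by resampling noise, as gene frequencies do. It can lose a transition as well as a state, and a lost transition never returns. Suppose that two copies of one regime both lose their loops. A stay in that regime can then be reproduced only by alternating between the copies, so neither can be removed.

The main difficulty is to show that this happens with probability that does not vanish. The motion takes order $N$ steps, so we need drifts of order $1/N$, whereas a step of EM has order $N^{-1/2}$ and the set of true parameters is singular. We use the fact that the relevant parts of this set are affine in the stationary flows of the hidden chain. The dual coordinates, in the sense of Amari \cite{Am}, then have a drift of the required order.

Section 2 contains the assumptions. Section 3 describes the algorithm, states the results and proves that the likelihood stays high. Section 4 gives the local form of the likelihood, and Section 5 follows the motion of the algorithm. Lemma \ref{reg} is proved in Appendix A.

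\section{Notation and assumptions}
Let $\Psi_k$ be the set of $\psi=(A,\theta_1,\ldots,\theta_k,\sigma^2)$ with $A=(a_{jj'})$ a stochastic matrix, each $\theta_j$ in a fixed compact box, and $\sigma^2$ in a fixed compact subinterval of $(0,\infty)$. It is a polytope. We call $\psi$ positive, irreducible or primitive if $A$ is. The \emph{graph} of $\psi$ has an edge for each positive entry of $A$, and $\pi$ denotes the stationary law of an irreducible $A$.

The data follow (\ref{model}) with a constant $Y_0$, a stationary hidden chain and a parameter $\psi_0=(A^0,\theta^0,\sigma_0^2)\in\Psi_{m_0}$, whose stationary law is $(p_i)$. We assume throughout:
\begin{enumerate}
\item[(C1)] $m_0\geq2$ and $A^0$ is positive.
\item[(C2)] The $\theta_i^0$ are distinct. They and $\sigma_0^2$ are interior to their ranges.
\item[(C3)] In the AR-MR case, every true slope has modulus less than one.
\end{enumerate}

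For a path $x_{1:N}$ let $N_j$ count the visits to $j$, let $N_{jk}$ count the transitions from $j$ to $k$, and put $N_{j\cdot}=\sum_kN_{jk}$. Let $s$ be the vector formed by $s_{jk}=N_{jk}/N$ and the matrices $N^{-1}\sum_n\one_{x_n=j}(Z_n,Y_n)^{\otimes2}$. Apart from the initial law, the complete log-likelihood is $Nq(s,\psi)$, with $q$ linear in $s$. Set
$$
L(\psi,\zeta)=\frac1k\sum_{x_{1:N}}\exp\{Nq(s,\psi)+N\zeta\cdot s\},\qquad l(\psi)=\log L(\psi,0),\qquad\psi\in\Psi_k .
$$
We write $\tilde L,\tilde l$ when the initial weight $1/k$ is replaced by $\pi_{x_1}$. The $\zeta$-derivatives of $\log L$ at $0$ are the cumulants of $Ns$ given the data.

A \emph{presentation} is an irreducible parameter such that $\sigma=\sigma_0$, $\theta_j=\theta^0_{\rho(j)}$ for a map $\rho$, and the stationary process $\{\rho(X_n)\}$ is a Markov chain with matrix $A^0$. It generates the true law of the data. The elements of $S_i=\rho^{-1}(i)$ are the \emph{copies} of regime $i$. The simplest presentations are the \emph{splits}, which are lumpable in the sense of \cite{KS}:
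$$
a_{jk}=a^0_{\rho(j)\rho(k)}\chi_{jk},\qquad \chi_{jk}\geq0,\qquad\sum_{k\in S_i}\chi_{jk}=1\ \mbox{ for all }j,i .
$$
A split with $m$ states is \emph{controllable} if the vectors
\begin{equation}\label{contr}
\big(P_\pi(\rho(X_{1:n})=\omega,\ X_n=j)\big)_{j\leq m},\qquad n\geq1,\quad\omega\in\{1,\ldots,m_0\}^n,
\end{equation}
span $\mathbb R^m$. This holds for Lebesgue almost every $\chi$ (Lemma \ref{conn}).

The next lemma collects the regularity that we need. In part ii), $\partial$ is a partial derivative at $\zeta=0$ in $\zeta$, $\theta$, $\sigma^2$ and the individual entries $a_{jk}$, with $\pi$ computed after normalizing the rows.

\begin{lema}\label{reg}\mbox{}
\begin{enumerate}
\item[i)] Almost surely $l/N$ converges uniformly on $\Psi_k$ to a continuous nonrandom function $H$. At each point it also converges in $L^1$. On each open face of $\Psi_k$, $H$ is the maximum of finitely many $C^\infty$ functions.
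\item[ii)] Let $\psi^*\in\Psi_m$ be a positive presentation or a primitive split, and let $R\geq1$. Uniformly on a neighbourhood of $\psi^*$ in $\Psi_m$, for all $\partial$ of order at most $R$,
$$
\mathbb E\,\partial\log\tilde L=O(N),\quad
\partial\log\tilde L-\mathbb E\,\partial\log\tilde L=O_{\mathbb P}(\sqrt N),\quad
\partial\log L-\partial\log\tilde L=O_{\mathbb P}(1).
$$
\end{enumerate}
\end{lema}

We put $H_0=H(\psi_0)$. The symbols $\mathbb P,\mathbb E$ refer to the data, and $\Pb,\E$ to the algorithm given the data. The constants $c,C>0$ do not depend on $N$ and may change from line to line.

\section{The algorithm and the number of states}
Fix a small threshold $\kappa\geq0$. One iteration takes $\psi^{(t)}$ to $\psi^{(t+1)}$ in three steps.
\begin{enumerate}
\item[ES] Draw $x_{1:N}$ from its conditional law given the data, under $\psi^{(t)}$ with uniform initial law.
\item[M] Choose a maximizer $\hat\psi$ of $q(s,\cdot)$. In particular $\hat a_{jk}=N_{jk}/N_{j\cdot}$ when $N_{j\cdot}>0$.
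\item[D] Delete the states with $N_j\leq\kappa N$. Then delete, recursively, every state with no counted transition to a remaining state. Renormalize the rows.
\end{enumerate}
The recursive clause only ensures that the rows can be renormalized. With at most $m$ states, those deleted in one iteration have at most $2^m(m\kappa N+1)$ visits in all. Let $m^{(t)}$ be the number of states of $\psi^{(t)}$. The graph of $\psi^{(t+1)}$ is always a subgraph of that of $\psi^{(t)}$.

\subsection{Results}
\begin{teor}\label{main}
Assume (C1)--(C3) and fix $\epsilon>0$. Let $\psi^*$ be a positive presentation with $m>m_0$ states such that one of the following holds:
\begin{enumerate}
\item[(a)] $m=m_0+1$;
\item[(b)] $\psi^*$ is a controllable split, and if $m_0=2$ each regime has at least two copies.
\end{enumerate}
There are a neighbourhood $U$ of $\psi^*$ and $\kappa_0,c>0$ with the following property. For $0<\kappa\leq\kappa_0$ and $\delta>0$ there are $p_*,T>0$ such that, for large $N$, on an event of $\mathbb P$-probability at least $1-\delta$ and for every $\psi^{(0)}\in U$,
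\begin{align}
&\Pb\big(m^{(t)}\geq m_0\mbox{ and }H(\psi^{(t)})\geq H_0-\epsilon\mbox{ for all }t\leq e^{cN}\big)\geq1-e^{-cN},\label{one}\\
&\Pb\big(m^{(t)}=k\mbox{ for all }TN\leq t\leq e^{cN}\big)\geq p_*\qquad\mbox{for each }k=m_0,\ldots,m.\label{two}
\end{align}
For $k=m$ this also holds with $\kappa=0$.
\end{teor}

By (\ref{one}), the superfluous states come with a fit that is almost optimal. The next result shows that the probability of keeping them can be large.

\begin{teor}\label{trap}
Assume (C1)--(C3). For every $m>m_0$ and $\delta>0$ there are a nonempty open set $U\subset\Psi_m$ of positive parameters and $\kappa_0,c>0$ such that, for $0\leq\kappa\leq\kappa_0$ and large $N$, on an event of $\mathbb P$-probability at least $1-\delta$ and for every $\psi^{(0)}\in U$,
$$
\Pb\big(m^{(t)}=m\mbox{ and }H(\psi^{(t)})\geq H_0-\delta\mbox{ for all }t\leq e^{cN}\big)\geq1-\delta .
$$
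\end{teor}

In particular, if the starting value is drawn from a fixed positive density on $\Psi_m$, all $m$ states survive with probability bounded away from zero. Repetition removes the inconsistency in the setting of Theorem \ref{main}.

\begin{coro}\label{runs}
In the setting of Theorem \ref{main}, with $0<\kappa\leq\kappa_0$, make $R_N$ independent runs of length $t_N$ from points of $U$. Suppose $R_N\to\infty$, $t_N/N\to\infty$ and $\log(R_Nt_N)=o(N)$. Then the smallest final number of states equals $m_0$ with probability tending to one.
\end{coro}

\pf For each $\delta$ the probability of error is eventually at most $\delta+R_Ne^{-cN}+(1-p_*)^{R_N}$.\cqd

We make no claim for $m_0=1$, for explosive regimes, or for other starting points. The constant $p_*$ is not explicit.

\subsection{Stability of the likelihood}
Call a graph \emph{universal} if its vertices can be labelled by $1,\ldots,m_0$ so that every finite word is spelled by a path.

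\begin{lema}\label{univ}
We have $H\leq H_0$. There is $\epsilon_1>0$ such that every $\psi$ with at most $m$ states and $H(\psi)\geq H_0-\epsilon_1$ has a universal graph.
\end{lema}

\pf The Kullback--Leibler divergence between the true law of $Y_{1:N}$ and its law under $\psi$ is $N(H_0-H(\psi))+o(N)$. So $H\leq H_0$.

Suppose $H(\psi)=H_0$ and fix $n$. By the chain rule, the expected conditional divergence of a block of $n$ observations given its past tends to zero along some sequence of blocks. The data are tight and the predictors lie in simplices. Passing to a limit, we find a value of $Y_0$ and two initial laws for which $\psi$ and $\psi_0$ give the same law to $Y_{1:n}$. Finite Gaussian mixtures are identifiable \cite{YS}, and a component determines the coefficients $\theta$ used at times $2,\ldots,n$. By (C1), every sequence of true coefficients is therefore read along a path of $\psi$, and the graph is universal.

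The parameters whose graph is not universal form a compact set, on which $H<H_0$.\cqd

\begin{prop}\label{stab}
For each $\epsilon>0$ there are $\epsilon',\kappa_0,c>0$ such that the following holds almost surely for large $N$. If $\kappa\leq\kappa_0$, $m^{(0)}\leq m$ and $H(\psi^{(0)})\geq H_0-\epsilon'$, then $H(\psi^{(t)})\geq H_0-\epsilon$ for all $t\leq e^{cN}$ with $\Pb$-probability at least $1-e^{-cN}$.
\end{prop}

\pf For large $N$ all possible values of $s$ lie in a fixed compact set $\mathcal S$. The function $q$ is upper semicontinuous and $q^*(s)=\max_\psi q(s,\psi)$ is continuous. Let $\eta>0$, and draw $s$ under $\psi\in\Psi_k$. Except with probability $C_\eta e^{-\eta N/4}$,
\begin{equation}\label{typ}
H(\psi')-H(\psi)\geq q(s,\psi')-q(s,\psi)-\eta\qquad\mbox{for all }\psi'\in\Psi_k .
\end{equation}
Indeed, there is a finite set of positive parameters that contains, for each $\psi'$, a point $\psi''$ with $|H(\psi'')-H(\psi')|\leq\eta/4$ and $q(\cdot,\psi'')\geq q(\cdot,\psi')-\eta/4$ on $\mathcal S$. The ratio of the conditional probabilities of the path under $\psi''$ and $\psi$ is
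$$\exp\{Nq(s,\psi'')-Nq(s,\psi)-l(\psi'')+l(\psi)\},$$
and it has mean at most one. Markov's inequality and Lemma \ref{reg} i) give (\ref{typ}).

Call $\psi$ \emph{flat} if, for some $s\in\mathcal S$, $q(s,\psi)=q^*(s)$ and (\ref{typ}) holds with $\eta=0$ for all positive $\psi'$. The flat points form a compact set. We claim that their values under $H$ form a null set.

At a flat point the inequality extends by continuity to the open face that contains $\psi$. Along this face $q(s,\cdot)$ has zero derivative at $\psi$, so the directional derivatives of $H=\max_\iota H_\iota$ are nonnegative. Hence a convex combination of the gradients of the maximal $H_\iota$ vanishes. So $H(\psi)$ is a critical value of a smooth function $(\lambda,\psi)\mapsto\sum\lambda_\iota H_\iota(\psi)$ on the product of an open simplex and a face. There are finitely many such functions, and Sard's theorem proves the claim (compare \cite{BDD}).

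Choose a compact interval $I\subset(H_0-\epsilon,H_0)$ of positive length that contains no flat value for any $k\leq m$. By compactness there is $\eta_0>0$ such that $H(\psi)\in I$ and (\ref{typ}) with $\eta\leq\eta_0$ imply $q^*(s)-q(s,\psi)\geq\eta_0$. Take $\psi'=\hat\psi$ in (\ref{typ}). An iteration without deletion lowers $H$ by at most $\eta$, and does not lower it when $H(\psi)\in I$.

After an iteration with deletion, restore the deleted states with their coefficients $\hat\theta_j$, with no incoming transition, and with rows that lead to survivors. This leaves $H$ unchanged. Mix the matrix with the uniform matrix, with weight $\gamma$ on the latter, and call the result $\psi'$. Then
$$q(s,\psi')\geq q^*(s)+\log(1-\gamma)-C(\kappa+1/N)\log(m/\gamma).$$
By (\ref{typ}) and the uniform continuity of $H$, this iteration loses less than $|I|/(2m)$, if $\gamma$, and then $\kappa_0$ and $\eta$, are small. There are fewer than $m$ such iterations. So $H(\psi^{(t)})$ cannot cross $I$ downwards as long as (\ref{typ}) holds, and a union bound ends the proof.\cqd

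Two primitive splits will serve as traps.
\begin{itemize}
\item The \emph{alternating split} has $m_0+1$ states, with $S_1=\{+,-\}$. Regime $1$ is entered through either copy with probability $1/2$, and the copies then alternate. Only the two loops at $+$ and $-$ are missing.
\item For given numbers of copies $k_i$, the \emph{counter} has states $(i,r)$, $1\leq r\leq k_i$. Here $i$ is the current regime and $r$ is the length of the current stay in it, capped at $k_i$. It is controllable, since each state is determined by a suitable finite word.
\end{itemize}

\begin{lema}\label{lock}
In these two graphs, no subgraph with fewer vertices is universal.
\end{lema}

\pf A universal graph has at least $m_0$ vertices, and has all its loops if it has exactly $m_0$. This settles the first case. The counter is strongly connected with all out-degrees equal to $m_0$. By the Perron--Frobenius theorem a proper subgraph has spectral radius less than $m_0$, hence $o(m_0^n)$ paths of length $n$.\cqd

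\section{The likelihood near a presentation}
\subsection{Coordinates}
Near a presentation with map $\rho$, put $\mu_j=\theta_j-\theta^0_{\rho(j)}$ and use the coordinates
$$F_{jk}=\pi_ja_{jk},\qquad u_j=\pi_j\mu_j,\qquad v=\sigma^2-\sigma_0^2 .$$
The flow $F$ has total mass one, and $\pi$ gives both its row sums and its column sums. Consider the linear functions of $F$
$$
D_{ji}=\sum_{k\in S_i}F_{jk}-\pi_ja^0_{\rho(j)i},\qquad
B_{ik}=\sum_{j\in S_i}F_{jk}-\pi_k\,\frac{p_ia^0_{i\rho(k)}}{p_{\rho(k)}} .
$$
The splits are given by $u=0$, $v=0$, $D_{ji}\equiv0$. The equations $u=0$, $v=0$, $B_{ik}\equiv0$ describe the splits of the time-reversed chain, which are presentations too.

Let $m=m_0+1$ and $S_1=\{+,-\}$. Let $h$ consist of $v$, the sums $\sum_{j\in S_i}u_j$, and linear coordinates for the difference between the aggregated flow $\sum_{j\in S_i,k\in S_{i'}}F_{jk}$ and $p_ia^0_{ii'}$. Put $B=(B_{i+})_{i\geq2}$ and $D=(D_{+i})_{i\geq2}$, and note that $\sum_iB_{i+}=\sum_iD_{+i}=0$ when $i=1$ is included. Then
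$$(F_{++},\,F_{--},\,h,\,u_+,\,B,\,D)$$
is a system of affine coordinates. Indeed, their number is right, and a variation that fixes them has $\delta F_{+-}=\delta F_{-+}=a^0_{11}\delta\pi_+$ and $\delta F_{+-}+\delta F_{-+}=0$. So $\delta\pi_+=0$, and the variation vanishes.

With $\varpi=1/\pi_++1/\pi_-$ and $i,i'\geq2$, substitution gives
\begin{equation}\label{three}
\begin{gathered}
\sum_{j=\pm}F_{ij}\mu_j=\varpi B_{i+}u_++O(|h|),\qquad
\sum_{j=\pm}F_{ji}\mu_j=\varpi D_{+i}u_++O(|h|),\\
\sum_{j=\pm}F_{ij}F_{ji'}/\pi_j=p_ia^0_{i1}a^0_{1i'}+\varpi B_{i+}D_{+i'}+O(|h|).
\end{gathered}
\end{equation}
By the last identity, every presentation with $m_0+1$ states has $B=0$ or $D=0$. We call the convex set of presentations with $B=D=0$ the \emph{core}. It contains the alternating split, and the splits for which $\chi_{jk}$ does not depend on $j$.

A \emph{chart} at a presentation $\psi^*$ is a small box in affine coordinates $(\tau,z)$, with $z(\psi^*)=0$, together with a vector $g$ of monomials in $z$. We use three kinds.
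\begin{enumerate}
\item[(R1)] $\psi^*$ is a positive controllable split or a counter. The set $\{z=0\}$ is that of the splits, and $g=z$.
\item[(R2)] $m=m_0+1$ and $\psi^*$ is positive and outside the core. Take $g=z=(h,u_+,D)$ if $B\neq0$ at $\psi^*$, and $g=z=(h,u_+,B)$ otherwise.
\item[(S)] $m=m_0+1$ and $\psi^*$ is a positive point of the core or the alternating split. Take $\tau=(F_{++},F_{--})$, $z=(h,u_+,B,D)$ and
$$g=(h,\ u_+\otimes u_+,\ u_+\otimes B,\ u_+\otimes D,\ B\otimes D).$$
\end{enumerate}
Let $\mathcal R$ be the set of transitions that vanish at $\psi^*$. If it is not empty, we take $\tau=(F_{jk})_{jk\in\mathcal R}\geq0$. This is possible at a counter: the splits have dimension $|\mathcal R|$, and a variation among them that fixes these flows has the form $\delta F_{jk}=\delta\pi_ja^*_{jk}$, with $\delta\pi$ invariant under $A^*$ and of sum zero, hence zero.

\subsection{Factorization and lower bound}
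Write
$$\Delta(\psi)=\tilde l(\psi)-\tilde l(\psi_0)=-NK(\psi)+\sqrt N\,\xi(\psi),\qquad K=-\mathbb E\Delta/N .$$

\begin{lema}\label{form}
On a small enough chart and for large $N$,
$$K=g^TQg\geq c|g|^2,\qquad\xi=g\cdot\varphi,$$
where $\|Q\|_{C^2}\leq C$ and $\|\varphi\|_{C^2}=O_{\mathbb P}(1)$.
\end{lema}

\pf \emph{Factorization.} Taylor's formula in each coordinate of $z$ writes a smooth function as $f=\sum z^\alpha f_\alpha$, with $0\leq\alpha_r\leq4$. Here $f_\alpha$ is a multiple of an average of $\partial_z^\alpha f$ over points at which $z_r=0$ whenever $\alpha_r<4$. Suppose $f$ lies in an ideal $\mathcal J$ generated by monomials with exponents at most $4$, and $z^\alpha\notin\mathcal J$. Then $\partial_z^\alpha f$ vanishes at those points. So $f$ is a combination of the generators, with coefficients whose $C^2$ norms are at most $C\|f\|_{C^R}$ for a fixed $R$.

Let $\mathcal I$ be generated by the entries of $g$. For every data set, $\Delta\in\mathcal I$. In cases (R1) and (R2) this holds because $\Delta=0$ on $\{z=0\}$. In case (S), the monomials outside $\mathcal I$ are those in $B$ alone, those in $D$ alone, and the coordinates of $u_+$. The first two kinds have coefficient zero, since $\Delta$ vanishes on both families of splits. On the core, the copy in use at a given time in regime $1$ has law $(\pi_+,\pi_-)/p_1$, even conditionally on all the regimes and the data. A change of $u_+$ moves $\theta_\pm$ by $\pm\delta u_+/\pi_\pm$. So Fisher's identity gives $\partial_{u_+}\Delta=0$ on the core, as required.

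It follows that $e^\Delta-1-\Delta\in\mathcal I^2$. Now $NK=\mathbb E(e^\Delta-1-\Delta)$, and the vanishing of derivatives passes to expectations. Lemma \ref{reg} ii) then gives $Q$ and $\varphi$.

\emph{Lower bound.} Fix a large block length $n$. Choose a compact interval $J$ of values of the previous observation on which the $m_0$ true conditional means are distinct. Each $Y_r$, $r\geq1$, lies in $J$ with probability at least $c$. By the chain rule and Pinsker's inequality, there are a value $Y_0\in J$ and initial laws $\lambda,\lambda^0$ for which the laws of $Y_{1:n}$ under $\psi$ and $\psi_0$ are at $L^1$ distance $\eta\leq C\sqrt K$. It suffices to show $|g|\leq C\eta$.

For a word $\omega$ of regimes let $f_\omega$ be the corresponding true Gaussian density. Let $\varepsilon_r$ denote its standardized residuals, and let $\one_\omega$ be the indicator of $\rho(X_{1:n})=\omega$. Put $b_r=Z_r\cdot\mu_{X_r}/\sigma_0$. The difference of the two densities is $\sum_\omega f_\omega\Pi_\omega$, up to $O(|\mu|^3+|\mu||v|+v^2)$ in $L^1$, where
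$$
\Pi_\omega=P_\lambda(\omega)-P^0_{\lambda^0}(\omega)+E_\lambda\one_\omega\Big\{\sum_r\varepsilon_rb_r+\sum_{r<r'}\varepsilon_r\varepsilon_{r'}b_rb_{r'}+\sum_r\frac{\varepsilon_r^2-1}2\Big(b_r^2+\frac v{\sigma_0^2}\Big)\Big\}.
$$
The expectation is over the hidden chain only, so $\Pi_\omega$ is a polynomial in the observations. Distinct Gaussian densities are linearly independent over the polynomials. By compactness of $J$, all coefficients of $\Pi_\omega$ are $O(\eta+|\mu|^3+|\mu||v|+v^2)$.

Put $\eta'=\eta+|\mu|^2$. The coefficient of $\varepsilon_n^2$, summed over all words, gives $v=O(\eta')$. Summed over the words that end in $i$, it then gives
\begin{equation}\label{second}
\sum_{j\in S_i}P_\lambda(X_n=j)\{(Z\cdot\mu_j)^2+v\}=O(\eta+|\mu|^3)
\end{equation}
for bounded regressors $Z$. Here $P_\lambda(X_n=j)\geq c$ by primitivity. The polynomials $1$, $\varepsilon_1$ and the entries of $\varepsilon_rZ_r$, $r\geq2$, are linearly independent. Hence
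\begin{equation}\label{first}
P_\lambda(\omega)-P^0_{\lambda^0}(\omega)=O(\eta'),\qquad E_\lambda\one_\omega\mu_{X_r}=O(\eta')\quad(r\geq2).
\end{equation}
By the Cayley--Hamilton theorem there is a polynomial of degree at most $2m$, with bounded coefficients, that maps both $A$ and $A^0$ to their stationary projections. Combine time shifts of (\ref{first}) with its coefficients. This shows that (\ref{first}) holds for the stationary chains, for words of length at most $n-2m-1$ and all positions $r$.

In case (R1), (\ref{first}) says that the vectors (\ref{contr}), computed at $\psi$, have inner product $O(\eta')$ with $(\mu_j)_j$. Comparing the words $\omega$ and $\omega i$ gives the same for $(D_{ji}/\pi_j)_j$. These vectors span $\mathbb R^m$ uniformly near $\psi^*$. So $|z|\leq C(\eta+|z|^2)$, and $|z|\leq C\eta$.

In the other cases regime $2$ has a single copy, so $\mu_2=O(\eta')$. Then (\ref{second}) with $i=2$ gives $v=O(\eta+|\mu|^3)$, and with all $i$ it gives $|\mu|^2=O(\eta)$. Thus $\eta'=O(\eta)$. Words of length one and two give $h=O(\eta)$, and (\ref{three}) bounds the remaining products in the list (S). In case (R2) one of $B,D$ is bounded away from zero, so this list controls $z$.\cqd

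\begin{lema}\label{conn}
Fix the numbers of copies $k_i$. The positive $\chi$ that are not controllable form a relatively closed null set. If $m_0\geq3$, or if all $k_i\geq2$, the controllable $\chi$ in any open convex set of positive splits form a path-connected set.
\end{lema}

\pf Controllability is an open condition. Let $E_i\subset\mathbb R^{S_i}$ be spanned by the vectors (\ref{contr}) of the words that end in $i$, and let $r_i=\dim E_i$. It contains a vector with nonzero sum, and the block $(i,i')$ of $\chi$ maps it into $E_{i'}$. For given subspaces this imposes $r_i(k_{i'}-r_{i'})$ independent affine conditions on that block. The subspaces depend on $\sum r_i(k_i-r_i)$ parameters. So the exceptional $\chi$ lie in finitely many semialgebraic sets of codimension at least
$$\sum_{i\neq i'}r_i(k_{i'}-r_{i'}),\qquad 1\leq r_i\leq k_i,\quad(r_i)\neq(k_i).$$
This is at least one, and at least two under either hypothesis. A semialgebraic set of codimension two does not disconnect an open convex set.\cqd

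\section{The motion of the algorithm}
Until Section 5.4 we work in one chart and omit step D.

\subsection{One iteration}
Let $\bar s=\E s$ at the current $\psi$, and let $\bar\psi$ maximize $q(\bar s,\cdot)$. This is the ordinary EM update. Put $\bar\Gamma_j=N^{-1}\E\sum_n\one_{x_n=j}Z_nZ_n^T$.

At $\psi^*$, with stationary initial law, the simulated path and the data together form a trajectory of the model. By the ergodic theorem these matrices then have positive definite limits in probability. Let $\Gamma_i$ be their sum over $S_i$, divided by $p_i$. It is the same for all presentations.

Fix $\Xi\geq1$. We restrict attention to data for which, on the chart:
\begin{itemize}
\item the derivatives of $\log L$ up to order $16$ are at most $CN$;
\item those of $\log L-\log\tilde L$, and $\|\varphi\|_{C^2}$, are at most $\Xi$;
\item the eigenvalues of $\bar\Gamma_j$ and $\Gamma_i$ lie in $[c,C]$.
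\end{itemize}
The first condition makes $\bar\Gamma_j$ Lipschitz in $\psi$, so on a small chart the third follows from its validity at $\psi^*$. By Lemmas \ref{reg} and \ref{form}, these data have probability as close to one as we wish when $\Xi$ and $N$ are large. Unless stated otherwise, the constants and the size of the chart do not depend on $\Xi$.

Let $w$ be the vector with entries
$$
w_{jk}=\frac{N_{jk}-a_{jk}N_{j\cdot}}N,\quad
w_j=\frac1N\sum_n\one_{x_n=j}Z_n(Y_n-\theta_j\cdot Z_n),\quad
w_0=\frac1N\sum_n(Y_n-\theta_{x_n}\cdot Z_n)^2-\sigma^2 .
$$
Let $\bar w=\E w$, and set
$$\nu=\Xi/\sqrt N,\qquad r=|g|+\nu,\qquad d=|\bar w|+\nu .$$
Lemma \ref{form} gives $|\nabla l|\leq CNr$. By Fisher's identity, $d\leq Cr$ and $\bar w_{jk}=O(a_{jk}r)$. The vector $(\E N_{j\cdot}/N)$ is invariant under $A$ up to $O(d)$, so it equals $\pi+O(d)$. Therefore
\begin{equation}\label{em}
\bar a_{jk}-a_{jk}=\frac{\bar w_{jk}}{\pi_j+O(d)},\qquad
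\bar\theta_j-\theta_j=\bar\Gamma_j^{-1}\bar w_j,\qquad
\bar\sigma^2-\sigma^2=\bar w_0+O(|\bar w|^2).
\end{equation}
We also have
\begin{equation}\label{aux}
|\nabla_zl|\leq CNd,\qquad(\bar\Gamma_j-\pi_j\Gamma_{\rho(j)})\mu_j=O(r).
\end{equation}
The first bound is Fisher's identity again: the flows in $\mathcal R$ are held fixed, so $\nabla_z\log a_{jk}$ is bounded. The second is clear when $g=z$. In case (S) the matrix is $O(\nu^2)$ on the core, by the conditional law of the copies found in Lemma \ref{form}. So it is $O(|z|+\nu^2)$ on the chart, and $|z||\mu|\leq C|g|$.

The cumulant bounds give $\|s-\bar s\|_{16}\leq CN^{-1/2}$. Hence $|s-\bar s|\leq N^{-1/4}$ except with probability $O(N^{-4})$. We stop the process at an exceptional step. This changes each expected increment below by $O(N^{-4})$, and we do not mention it again. Near $\bar s$ the update $\hat\psi$ is a smooth function of $s$, so
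\begin{equation}\label{mean}
\E f(\hat\psi)=f(\bar\psi)+O(\|f\|_{C^2}/N).
\end{equation}

We now introduce the test functions. Let $G$ be a real array whose $j$th row and $j$th column have the same sum $\gamma_j$, and let $M=\sum\gamma_j$. Define a function and a vector field by
\begin{gather*}
\Phi_G(\psi)=-\sum_{j,k}G_{jk}\log a_{jk}+\frac1{2\sigma_0^2}\sum_j\gamma_j\,\mu_j^T\Gamma_{\rho(j)}\mu_j,\\
V_GF=MF-G,\qquad V_Gu=Mu,\qquad V_Gv=0 .
\end{gather*}
Then $V_G\log a_{jk}=\gamma_j/\pi_j-G_{jk}/F_{jk}$ and $V_G\theta_j=\gamma_j\mu_j/\pi_j$. Consequently
$$
V_G\,q(s,\cdot)=-\sum_{j,k}\frac{G_{jk}}{F_{jk}}w_{jk}+\sum_j\frac{\gamma_j}{\pi_j\sigma^2}\,\mu_j\cdot w_j,
$$
and the mean of this expression is $V_Gl/N$. Expanding $\Phi_G$ with (\ref{em}) and (\ref{aux}), we obtain the basic identity
\begin{equation}\label{dual}
\Phi_G(\bar\psi)-\Phi_G(\psi)=V_Gl/N+O(rd)\qquad\mbox{if $G$ vanishes on }\mathcal R .
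\end{equation}
If $G$ does not vanish on $\mathcal R$, the identity holds with error $O(r^2)$ wherever $\Phi_G$ is finite, because $\bar w_{jk}/a_{jk}=O(r)$.

\begin{lema}\label{drift}
Let $\psi^\dagger$, with flow $F^\dagger$, be a point of a small enough chart with $z=0$. If $\mathcal R\neq\emptyset$, take $\psi^\dagger=\psi^*$. For a large constant $C_0$, the function
$$\Lambda(\psi)=\Phi_{F^\dagger}(\psi)-\Phi_{F^\dagger}(\psi^\dagger)-C_0\{l(\psi)-\tilde l(\psi_0)\}/N$$
satisfies on the chart
\begin{gather*}
c|\psi-\psi^\dagger|^2-C\nu^2\leq\Lambda(\psi)\leq C|\psi-\psi^\dagger|+C\nu^2,\\
\E\Lambda(\hat\psi)-\Lambda(\psi)\leq-cr^2+C\nu^2 .
\end{gather*}
\end{lema}

\pf The first line follows from Pinsker's inequality for the rows of $A$ and from Lemma \ref{form}, which controls $v$.

Let $\mathcal E$ be the Euler field centred at $\psi^\dagger$ in the affine coordinates, so that $V_{F^\dagger}=\mathcal E-v\partial_v$. Let $\mathcal E'=\mathcal E+z\cdot\nabla_z$ when $g=z$, and $\mathcal E'=\mathcal E+h\cdot\nabla_h$ in case (S). Then $\mathcal E'g=2g$, so
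$$\mathcal E'K=4K+g^T(\mathcal E'Q)g\geq c|g|^2,$$
because $\mathcal E'Q$ is small on a small chart. Also $|\mathcal E'\xi|\leq C\Xi|g|$. By (\ref{aux}), $(V_{F^\dagger}-\mathcal E')l=O(N|g|d)$. Now (\ref{dual}) gives
$$\Phi_{F^\dagger}(\bar\psi)-\Phi_{F^\dagger}(\psi)\leq-c|g|^2+Crd\leq-cr^2+Cd^2 .$$
The EM inequality and (\ref{em}) give
$$\{l(\bar\psi)-l(\psi)\}/N\geq q(\bar s,\bar\psi)-q(\bar s,\psi)\geq c|\bar w|^2 .$$
A large $C_0$ absorbs the term $C|\bar w|^2$, and (\ref{mean}) finishes the proof.\cqd

\subsection{Motion along the presentations}
\begin{prop}\label{move}
Let $\psi^*$ be positive. Every small enough chart at $\psi^*$ contains a neighbourhood $U(\psi^*)$, independent of $\Xi$, with the following property. Let $\psi^\dagger\in U(\psi^*)$ have $z=0$, and let $U'$ be a neighbourhood of $\psi^\dagger$. There are $p_*,T>0$, depending on $U'$ and $\Xi$, such that for large $N$ the algorithm started anywhere in $U(\psi^*)$ enters $U'$ within $TN$ iterations, without leaving the chart, with probability at least $p_*$.
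\end{prop}

\pf By Lemma \ref{drift} and (\ref{em}) there is $b>0$ such that a step from $\{\Lambda\leq b\}$ stays in the chart. Choose $U(\psi^*)$ so that $\Lambda\leq b/2$ whenever $\psi$ and $\psi^\dagger$ lie in it. Stop on entering $U'$ or $\{\Lambda>b\}$, and write $\delta\Lambda=\Lambda(\hat\psi)-\Lambda(\psi)$.

If $r\geq C_1\nu$, with $C_1$ large, then $\E\,\delta\Lambda\leq-1/N$.

Suppose that $r<C_1\nu$ and $\psi\notin U'$. From now on the constants may depend on $\Xi$ and $U'$. The expansion that gave (\ref{dual}), applied to $s$ instead of $\bar s$, yields
$$\delta\Lambda=Vq(s,\cdot)+O_{L^2}(1/N),\qquad V=V_{F^\dagger}(\psi).$$
Regard $V$ as a constant vector in the variables $(A,\theta)$. Differentiating $l$ twice gives
$$N\,\mathbf{Var}(Vq(s,\cdot))=\partial_V^2l/N-\partial_V^2q(\bar s,\cdot).$$
Since $Vg=O(|g|)$, Lemma \ref{form} shows that $\partial_V^2l/N=O(r)$. Moreover $-\partial_V^2q(\bar s,\cdot)\geq c|V|^2$, and $|V|\geq c|\psi-\psi^\dagger|-C|v|$ is bounded below. Thus $\E(\delta\Lambda)^2\geq c/N$, while $\E\,\delta\Lambda\leq C/N$ and $\delta\Lambda\to0$ uniformly.

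For a large fixed $\beta$ we conclude that $\E e^{-\beta\,\delta\Lambda}\geq1+1/N$ before stopping. This follows from Jensen's inequality in the first case and from a Taylor expansion in the second. Before stopping, $e^{-\beta b}\leq e^{-\beta\Lambda}\leq2$. By optional stopping, the mean stopping time is $O(N)$, and $U'$ is reached with probability at least $(e^{-\beta b/2}-e^{-\beta b})/2-o(1)$. Markov's inequality supplies $T$.\cqd

Call \emph{admissible} a compact path that consists of positive controllable splits, or of positive points of the core, or of positive presentations with $m_0+1$ states outside the core. Near each of its points, such a path lies in the set $\{z=0\}$ of the corresponding chart. Cover it by finitely many sets $U(\cdot)$ and use the Markov property. We find that the algorithm follows the path, as closely as we wish, in $O(N)$ iterations and with probability bounded below. Only the first chart determines the neighbourhood from which it may start.

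\subsection{Loss of transitions}
\begin{prop}\label{die}
Let $\psi^*$ be the alternating split or a counter. Given $\Xi$ and $\delta>0$, there is a neighbourhood of $\psi^*$ from which, for large $N$ and with probability at least $1-\delta$, all transitions in $\mathcal R$ vanish within $N$ iterations and before the chart is left.
\end{prop}

\pf One iteration moves the parameter by $O(r+N^{-1/4})$, and after it each entry is zero or at least $1/N$. So we may assume this from the start.

For $jk\in\mathcal R$ let $G=\partial F/\partial\tau_{jk}$ and $\phi_{jk}=\exp(-\Phi_G)$. The array $G$ equals one at $jk$ and vanishes on the rest of $\mathcal R$. Thus $\phi_{jk}$ is $a_{jk}$ times a smooth positive function. Moreover $V_G=-\partial/\partial\tau_{jk}$, which annihilates $g$. Lemma \ref{form} gives $V_Gl/N=O(r^2)$, and the remark after (\ref{dual}) gives
\begin{equation}\label{neutral}
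\phi_{jk}(\bar\psi)=\phi_{jk}(\psi)(1+O(r^2)).
\end{equation}

Suppose $a=a_{jk}\geq1/N$. The mean $\bar n=\E N_{jk}$ is of order $Na$, since $\bar w_{jk}=O(ar)$. The cumulants of $N_{jk}$ are the iterates of $a\,\partial/\partial a$ applied to $\log L$. So its variance is $\bar n+O(Na^2)$ and its fourth central moment is $O(\bar n^2)$. For small $a$, H\"older's inequality gives $\E|N_{jk}-\bar n|\geq c\sqrt{\bar n}$. With the Cauchy--Schwarz inequality we get
$$
c\leq\E\big(\sqrt{N_{jk}}-\sqrt{\bar n}\big)^2\leq C,
\qquad\mbox{hence}\qquad
\E\sqrt{N_{jk}}\leq\sqrt{\bar n}-\frac c{\sqrt{\bar n}},\quad\mathbf{Var}\sqrt{N_{jk}}\leq C .
$$
Now $\phi_{jk}(\hat\psi)^{1/2}=(N_{jk}/N)^{1/2}f(s)$ with $f$ smooth and positive near $\bar s$. The variable $f(s)$ has mean $f(\bar s)+O(1/N)$ and variance $O(1/N)$. Together with (\ref{neutral}), this yields
$$
\E\,\phi_{jk}(\hat\psi)^{1/2}-\phi_{jk}(\psi)^{1/2}\leq C\sqrt a\,r^2+\frac CN-\frac c{N\sqrt a}.
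$$

Let $\Lambda'=\Lambda+C\nu^2+\sum_{\mathcal R}\phi_{jk}^{1/2}\geq0$. By Lemma \ref{drift} there is $b>0$, depending on $\Xi$, such that the expected increment of $\Lambda'$ is at most $-1/N$ whenever $\Lambda'\leq b$ and some transition in $\mathcal R$ is positive. If $\Lambda'\leq b'$ initially, the level $b$ is exceeded before these transitions vanish with probability at most $b'/b$. The time until one of the two events has mean at most $b'N$. It remains to take $b'$ small.\cqd

\subsection{Proofs of the theorems}
We may assume that $\epsilon$ and $\delta$ are less than the $\epsilon_1$ of Lemma \ref{univ}. Take $U$ and $\kappa_0$ small enough for Proposition \ref{stab}. Except with probability $e^{-cN}$, the graph is then universal up to time $e^{cN}$. This proves (\ref{one}). On the same event, Lemma \ref{lock} shows that no state is deleted once the graph is contained in that of the alternating split, or of a counter, on the same states.

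\medskip
\noindent{\bf Proof of Theorem \ref{trap}: }Take a counter with $m$ states, and let $U$ consist of the positive parameters in a small neighbourhood of it. For small $\kappa_0$, step D does nothing in its chart. Choose $\Xi$ according to $\delta$, and apply Proposition \ref{die} with $\delta/2$ and the preceding paragraph.\cqd

\noindent{\bf Proof of Theorem \ref{main}: }Call a positive presentation \emph{good} if it satisfies (a) or (b). From a good point we construct two routes.

Suppose first that it has $m_0+1$ states. Join it to the split with $\chi_{j\pm}=1/2$ by a segment in the flows. This segment lies in $\{B=0\}$ or in $\{D=0\}$, and it is either inside the core or meets it only at its end. In the second case we follow it until we are in the set $U(\cdot)$ of its end point, from which Proposition \ref{move} brings us as close to that point as we wish. The first route continues in the core towards the alternating split. The second continues in the core through the splits with $\chi_{j-}=\gamma$, $\gamma\downarrow0$.

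Suppose next that it has more than $m_0+1$ states. Lemma \ref{conn}, applied in shrinking convex neighbourhoods, gives a half-open path of positive controllable splits that converges to any prescribed $\chi$ in the closed polytope. The first route converges to the counter. For the second, select a state $j$ whose removal leaves either $m_0+1$ states or numbers of copies allowed in (b). This is always possible. Choose a good split on the other states, and let the route converge to it, with the column of $j$ tending to zero.

Along a first route, all stationary weights are bounded below. So step D does nothing there when $\kappa_0$ is small. We follow the route into the neighbourhood given by Proposition \ref{die}, and the transitions in $\mathcal R$ then vanish. This takes $O(N)$ iterations and has probability bounded below. The number of states then stays fixed up to time $e^{cN}$. This proves (\ref{two}) for $k=m$, also when $\kappa=0$.

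Along a second route, the weight of one state $j$ tends to zero and the others are bounded below. Removing $j$ from the limit gives a point $\psi'$, which is good or equal to $\psi_0$. On a final portion of the route, and near it, deleting $j$ and renormalizing gives a parameter in $U(\psi')$; nothing is required if $\psi'=\psi_0$. Take $2\kappa_0$ smaller than all weights in the first chart and before this portion, and smaller than the weights of the other states throughout.

Given $\kappa\in(0,\kappa_0]$, the algorithm without step D follows the route closely up to a point with $\pi_j<\kappa/2$, in $O(N)$ iterations and with probability bounded below. Along the way, the frequencies of visits agree with the stationary law of $\hat\psi$ up to $O(1/N)$. So the algorithm with step D, driven by the same simulations, makes its first deletion on the final portion. It deletes only $j$, and lands in $U(\psi')$ if $\psi'$ is good.

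To reach $k$ states, follow $m-k$ second routes in succession, and then a first route if $k>m_0$. There are finitely many routes, so one $\kappa_0$ serves for all, and it does not depend on $\delta$. Choose $\Xi$ first for the charts at the traps, and then for the finitely many charts along the routes, so that the excluded data have total probability less than $\delta$. The Markov property gives (\ref{two}).\cqd

\appendix
\section{Proof of Lemma 1}
We use subadditivity as in Leroux \cite{Le}, and cumulants as in Bickel, Ritov and Ryd\'en \cite{BRR}. Forgetting in the presence of zero transitions is used by Kasahara and Shimotsu \cite{KSh}. Here we also differentiate in the entries that vanish.

\medskip
\noindent\emph{A dominating process.} Extend the noise to negative times, and let $\{\varepsilon'_n\}$ be an independent copy. By (C3) there are $b<1$ and $C\geq1$ such that
$$|Y_n|\leq W_n:=C\sum_{r\geq0}b^r(1+|\varepsilon_{n-r}|+|\varepsilon'_{n-r}|).$$
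For an interval $I$, the Cauchy--Schwarz inequality bounds $\sum_IW_n^2$ by a combination of the variables $1+\varepsilon_r^2+(\varepsilon'_r)^2$, with bounded weights of total $O(|I|)$. Thus
\begin{equation}\label{expw}
\mathbb E\exp\Big(\lambda\sum_IW_n^2\Big)\leq e^{C\lambda|I|}\qquad\mbox{for small }\lambda>0 .
\end{equation}
Choose $n_0$ such that $A^{n_0}$ is positive near $\psi^*$, and cut time into blocks of length $n_0+1$. Call a block \emph{calm} if $W_n\leq W_*$ on it. For large $W_*$, (\ref{expw}) shows that a long interval $I$ contains at least $c|I|$ calm blocks, except with probability $Ce^{-c|I|}$. The bounds that follow hold for every data sequence dominated by $W$.

\medskip
\noindent\emph{Forgetting.} Let $f_n(k)$ be the conditional density of the $n$th observation in state $k$. Put $M_n(j,k)=a_{jk}f_n(k)$ and $\beta_n=M_{n+1}\cdots M_N\one$. Given the data, the hidden chain has transitions $M_n(j,k)\beta_n(k)/\beta_{n-1}(j)$. Across a calm block, the product of the $M_n$ has entries in $[c,C]$. So the Dobrushin coefficient across it is at most $1-c$, and at its start the entries of $\beta_n$ have bounded ratios.

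For any derivative of $M_n$ in the parameters, in $\zeta$ or in the data,
\begin{equation}\label{insert}
\max_j\sum_k\frac{|\partial M_n(j,k)|\,\beta_n(k)}{\beta_{n-1}(j)}
\leq C(W_{n-1}+W_n)^C\max_{j,k}\frac{f_n(k)\beta_n(k)}{\beta_{n-1}(j)} .
\end{equation}
Near a positive parameter the last maximum is bounded.

Within distance $\delta$ of a split, each row of $A$ gives mass $a^0_{\rho(j)i}+O(\delta)$ to $S_i$. The maximum is then at most $CR_n$, where $R_n$ is the largest ratio of two values of $f_n\beta_n$ within one $S_i$. For the same reason,
$$R_n\leq\exp\{C\delta(W_{n-1}^2+W_n^2)\}R_{n+1}.$$
Iterate this up to the next calm block, or up to $N$. The waiting time has an exponential tail. By (\ref{expw}), the right side of (\ref{insert}) is bounded by a function $\Omega_n$ of $W$ that has any prescribed number of bounded moments, provided $\delta$ is small.

\medskip
\noindent\emph{Derivatives.} Give each time its own copy of the variables. A mixed derivative of $\log L$ at times $n_1\leq\cdots\leq n_r$ is the cumulant polynomial in the ratios $\partial_JL/L$, $J\subset\{1,\ldots,r\}$. It vanishes if these ratios factorize between the two sides of a gap. Each ratio is a product of the conditional transition matrices, with some factors replaced by those in (\ref{insert}). So it factorizes across the largest gap, up to the Dobrushin coefficient of that gap times a product of the $\Omega_{n_i}$.

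By H\"older's inequality, the derivative is dominated by a function of $W$ with $L^4$ norm at most $Ce^{-c(n_r-n_1)}$. The sum over all times but one is therefore bounded in $L^4$. The same holds for $\tilde L$, and this gives the first estimate in ii). The third follows by interpolating between the two initial laws, since the derivative in the interpolation parameter acts at time one only.

For the second estimate, generate the true chain from independent uniform variables, in such a way that all trajectories coalesce at each step with probability at least $c$. Resample the uniform variable at time $n$, and replace $\varepsilon_n$ by $\varepsilon'_n$. By (C1) and (C3), this changes $Y_{n+r}$ by $O(e^{-cr})$ in $L^4$. The segment between the two data sequences is dominated by $W$, and a derivative in one observation acts at two times only. So $\partial\log\tilde L$ changes by $O(1)$ in $L^2$. By the Efron--Stein inequality its variance is $O(N)$. Applying this to enough further derivatives, and using Sobolev's embedding on a convex neighbourhood, gives the uniform bound.

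\medskip
\noindent\emph{Part i).} Replacing the data by the stationary solution with the same noise changes $l$ by an amount with an integrable bound, uniformly in $\psi$ and $N$. So we may suppose that the data are stationary, and then all powers of the shift are ergodic. The sum of the entries of $M_2\cdots M_N$ is submultiplicative, and its logarithm is $l+O(W_0^2+W_1^2)$. Kingman's theorem gives the limit $H(\psi)$, almost surely and in $L^1$.

Fix $\psi$ and $\eta>0$. Cut time into long blocks of fixed length, and bound each block by its supremum over a small ball about $\psi$. The ergodic theorem gives $l/N\leq H(\psi)+\eta$ on the ball for large $N$. On a small ball we also have $a'_{jk}\geq(1-\eta)a_{jk}$ and $|\log f'_n-\log f_n|\leq\eta(W_{n-1}^2+W_n^2)$. So $l/N\geq H(\psi)-C\eta$ there. Continuity and uniform convergence follow by compactness.

A path visits at most $k$ communicating classes, each during one interval. Cutting these intervals into blocks as above shows that $H=\max_\iota H_\iota$. Here $H_\iota$ is the growth rate of the sum over the paths that start in a given cyclic subclass and stay in its class. It exists by Kingman's theorem along multiples of the period.

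On a compact part of an open face, the nonzero entries of $A$ are bounded below. For derivatives along the face, (\ref{insert}) thus holds without the last maximum. The forgetting argument applies between cyclic subclasses. Hence the expected logarithm of each of these sums, divided by $N$, has locally bounded derivatives of all orders. Its limit $H_\iota$ is $C^\infty$.\cqd

\end{document}
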